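\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\SC}{\operatorname{SC}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\CMP}{\mathsf{CMP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{The Optimal Consistency--Robustness Trade-off for Deterministic Strategyproof Facility Location in $\R^2$ with $\ell_p$ Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider strategyproof mechanisms that use a predicted optimal location to place one facility in the plane, with the aim of minimizing the agents' total $\ell_p$ distance to it.
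Chan, Lin, and Wang recently computed the exact consistency and robustness of one such mechanism, the coordinate-wise median with predictions (CMP).
We improve their planar theorem in two ways.

First, for every $p>2$ and every confidence parameter, taking the medians along the two diagonals preserves strategyproofness and strictly lowers both guarantees.
Without a prediction, the ratio drops from $2^{1-1/p}$ to $2^{1/p}$.
This follows from a bound that holds in every normed plane.

Second, we determine the optimal trade-off over all deterministic strategyproof mechanisms for every $p\in[1,+\infty]$.
Let $q=\frac{p}{p-1}$ and $1\le\alpha\le\beta$.
Consistency $\alpha$ and robustness $\beta$ can be achieved together exactly when $\alpha^{-q}+\beta^{-q}\le1$ if $1<p\le2$, and exactly when $(\alpha^{-1}+\beta^{-1})^q+(\alpha^{-1}-\beta^{-1})^q\le2$ if $2\le p<+\infty$.
Hence CMP is optimal if and only if $p\le2$, and the diagonal mechanism is optimal for $p\ge2$.
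The lower bound does not assume anonymity, continuity, or translation invariance.
\end{abstract}

\section{Introduction}

When a planner cannot use payments, truthful reporting must be secured by the choice of outcome alone, and this usually costs some efficiency.
Approximate mechanism design without money asks how small that cost can be made \cite{PT}.
A complete answer consists of a mechanism and a proof that no other mechanism does better.

\paragraph{Strategyproof Facility Location in the Plane.}
In facility location, agents report points and each wants the facility near her own.
On a line, the median is strategyproof and minimizes the total distance \cite{Moulin}.
In the Euclidean plane, the coordinate-wise median loses a factor of $\sqrt2$, which is the best possible for deterministic anonymous strategyproof mechanisms \cite{Meir,GH}.
Hastings \cite{Hastings} showed that its planar ratio under $\ell_p$ distances is $2^{1-1/p}$.

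\paragraph{Learning-Augmented Facility Location.}
Agrawal et al.\ \cite{ABGOT} gave the planner a prediction of the optimal location.
A mechanism then has two approximation ratios: its \emph{consistency}, which applies when the prediction is right, and its \emph{robustness}, which always applies.
Their mechanism $\CMP_c$, for $c\in[0,1)$, counts the prediction with weight $cn$ alongside the $n$ reports and takes a median in each coordinate.
They proved that its trade-off in the Euclidean plane is optimal among deterministic anonymous strategyproof mechanisms.

Chan, Lin, and Wang \cite[Theorem~1]{CLW} analyzed $\CMP_c$ in the plane for all $\ell_p$ distances.
With $\frac1p+\frac1q=1$, its exact consistency and robustness are
\begin{align}
 A_p(c)=\Bigl\|\Bigl(1,\frac{1-c}{1+c}\Bigr)\Bigr\|_q,
 \qquad
 B_p(c)=\Bigl\|\Bigl(1,\frac{1+c}{1-c}\Bigr)\Bigr\|_q.
 \label{eq:old}
\end{align}
Their matching instances concern this particular mechanism, which leaves the following question.

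\begin{quote}
\emph{Which pairs of consistency and robustness can a deterministic strategyproof mechanism achieve in the plane with $\ell_p$ distances?}
\end{quote}

\subsection{Our Contributions}

We answer the question for every $p\in[1,+\infty]$.
The answer is expressed through the function
\begin{align}
 \Phi_p(r)=
 \begin{cases}
  \|(1,r)\|_q, & 1\le p\le2,\\[2pt]
  2^{-1/q}\,\|(1+r,1-r)\|_q, & 2\le p\le+\infty.
 \end{cases}
 \label{eq:phi}
\end{align}

\paragraph{Improved Bounds in Two Dimensions.}
We give a deterministic anonymous strategyproof mechanism with consistency $\Phi_p\bigl(\frac{1-c}{1+c}\bigr)$ and robustness $\Phi_p\bigl(\frac{1+c}{1-c}\bigr)$ (Corollary~\ref{cor:upper}).
For $p\le2$ it is $\CMP_c$.
For $p>2$ it takes the medians along the diagonals, and both guarantees are strictly smaller than those in \eqref{eq:old} for every $c$.
For example, at $p=4$ the pair $(1.682,1.682)$ becomes $(1.189,1.189)$ when $c=0$, and $(1.169,3.506)$ becomes $(1.019,3.056)$ when $c=\frac12$.
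The order of the trade-off improves as well.
For $2<p<+\infty$ and robustness $\beta\to\infty$, the consistency drops from $1+\Theta(\beta^{-p/(p-1)})$ to $1+\Theta(\beta^{-2})$.

These bounds are special cases of Theorem~\ref{thm:upper}, which applies to any norm on the plane.
Its proof follows the division into four sign groups of Chan, Lin, and Wang.
We replace their H\"older estimates by a convexity argument, which they used for one of the groups and which does not depend on the form of the norm.

\paragraph{Tight Bounds for All Deterministic Mechanisms.}
Our main result, Theorem~\ref{thm:main}, says that for $1\le\alpha\le\beta$ an $\alpha$-consistent and $\beta$-robust deterministic strategyproof mechanism exists if and only if $\alpha\ge\Phi_p(\alpha/\beta)$.
In particular, the best deterministic ratio without predictions is $2^{\min\{1/p,\,1-1/p\}}$.
To our knowledge, for $1<p<+\infty$ the optimal trade-off was previously known only at $p=2$, and there only among anonymous mechanisms.

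For the lower bound, we merge agents into blocks and study the resulting two-agent rules.
We show that the outcomes available to either agent form a convex set.
Unless one agent is a dictator, an extreme direction of one of these sets yields two mutually orthogonal vectors that constrain the rule throughout the plane.
For $p\ne2$, such vectors must lie along the axes or along the diagonals.
We then place a hard instance along whichever pair the mechanism has selected.

\subsection{Additional Related Work}

\paragraph{Structure of Strategyproof Mechanisms.}
Kim and Roush \cite{KR} and Peters, van der Stel, and Storcken \cite{PSSrange} characterized anonymous unanimous strategyproof mechanisms in the Euclidean plane.
The lower bounds of Agrawal et al.\ build on this characterization.
The use of medians along mutually orthogonal axes of a strictly convex norm goes back to Peters, van der Stel, and Storcken \cite{PSSnorm}; see also van der Stel \cite{Stel}.
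That the diagonals turn the $\ell_\infty$ plane into the $\ell_1$ plane is folklore.
Our contribution is the analysis of such medians and the proof of their optimality.
Lin \cite{Lin} studied two-agent mechanisms for $\ell_p$ distances under translation invariance.
We cannot assume this property, because a fixed prediction distinguishes a point of the plane.

\paragraph{Approximation with and without Predictions.}
Gravin and Jia \cite{GJ} proved dimension-independent bounds for the coordinate-wise median and for Euclidean CMP, and Chan, Lin, and Wang \cite{CLW} extended the latter bounds to all $p$.
For Euclidean distances without predictions, Jia \cite{Jia} proved in every dimension that the median is optimal among anonymous mechanisms, and among all deterministic mechanisms as the population grows.
The case $p=2$, $\alpha=\beta$ of our theorem is therefore known.
Barak \cite{Barak} obtained the ratio $4/\pi$ in the Euclidean plane by rotating the axes at random, so our lower bound does not extend to randomized mechanisms.

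\section{Preliminaries}

\subsection{Settings}

Let $\|\cdot\|$ be a norm on $\R^2$.
We write $\ell_p(\R^2)$ for the plane with the norm $\|\cdot\|_p$, and $q\in[1,+\infty]$ for the exponent conjugate to $p$.
For a profile $\mathbf x=(x_1,\dots,x_n)$ of locations and a facility $y$, put
\begin{align*}
 \SC(\mathbf x,y)=\sum_{i=1}^n\|x_i-y\|,
 \qquad
 \OPT(\mathbf x)=\min_{y\in\R^2}\SC(\mathbf x,y).
\end{align*}
A deterministic mechanism $M$ assigns a facility $M(\mathbf x,\widehat f)$ to every finite profile $\mathbf x$ and prediction $\widehat f\in\R^2$.
It is \emph{strategyproof} if
\begin{align*}
 \|x_i-M(\mathbf x,\widehat f)\|\le\|x_i-M((x_i',\mathbf x_{-i}),\widehat f)\|
\end{align*}
for all $\mathbf x$, $\widehat f$, $i$, and $x_i'$.
It is \emph{anonymous} if the order of the reports does not matter.

The mechanism is \emph{$\beta$-robust} if its social cost is always at most $\beta\OPT(\mathbf x)$.
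It is \emph{$\alpha$-consistent} if its social cost is at most $\alpha\OPT(\mathbf x)$ whenever $\widehat f$ minimizes $\SC(\mathbf x,\cdot)$.
A $\beta$-robust mechanism is $\beta$-consistent, so only pairs with $1\le\alpha\le\beta$ need to be considered.
It is also \emph{unanimous}: if everyone reports $y$, then $\OPT(\mathbf x)=0$ and the output must be $y$.

\subsection{CMP Mechanism in an Auerbach Basis}

A pair $\cB=(u,v)$ of unit vectors is an \emph{Auerbach basis} if
\begin{align}
 \|su+tv\|\ge\max\{|s|,|t|\}\qquad\text{for all }s,t\in\R.
 \label{eq:auerbach}
\end{align}
Every normed plane has one: by Cramer's rule, any pair of unit vectors maximizing $|\det(u,v)|$ satisfies \eqref{eq:auerbach}.

\begin{definition}
Let $\cB$ be an Auerbach basis and $c\in[0,1)$.
The mechanism $\CMP_c^{\cB}$ writes all points in the basis $\cB$, gives weight one to each report and weight $cn$ to the prediction, and selects the lower weighted median in each of the two coordinates.
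\end{definition}

In each coordinate, the weight strictly on either side of the output is at most $\frac{(1+c)n}{2}$.
The standard basis gives the mechanism $\CMP_c$ of \cite{ABGOT}.

\begin{proposition}\label{prop:sp}
The mechanism $\CMP_c^{\cB}$ is anonymous and strategyproof.
\end{proposition}

\begin{proof}
Anonymity is clear.
Put $N(s,t)=\|su+tv\|$.
Let $(s,t)$ and $(s',t')$ be the coordinates of the output minus an agent's true location, before and after she misreports.
An agent below a weighted median cannot lower it, and an agent above it cannot raise it.
Hence $s$ lies between $0$ and $s'$, and $t$ lies between $0$ and $t'$.
By \eqref{eq:auerbach}, when one argument of the convex function $N$ is fixed, the minimum over the other is attained at zero.
Therefore $N(s,t)\le N(s',t)\le N(s',t')$.
\end{proof}

For $r>0$, let $\rho_{\cB}(r)$ be the least number $\rho$ such that
\begin{align}
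 \max\bigl\{|s|+r|t|,\ r|s|+|t|\bigr\}\le\rho\,\|su+tv\|\qquad\text{for all }s,t\in\R.
 \label{eq:rho}
\end{align}
Taking $(s,t)=(1,0)$ and using \eqref{eq:auerbach} gives $\max\{1,r\}\le\rho_{\cB}(r)\le1+r$.

\section{Improved Bounds in Two Dimensions}

We first bound the guarantees of $\CMP_c^{\cB}$ for an arbitrary norm, and then choose the basis for $\ell_p$ distances.

\begin{theorem}\label{thm:upper}
For every norm on $\R^2$, every Auerbach basis $\cB$, and every $c\in[0,1)$, the mechanism $\CMP_c^{\cB}$ is $\rho_{\cB}\bigl(\frac{1-c}{1+c}\bigr)$-consistent and $\rho_{\cB}\bigl(\frac{1+c}{1-c}\bigr)$-robust.
In particular, every normed plane admits a strategyproof mechanism that is $\frac2{1+c}$-consistent and $\frac2{1-c}$-robust.
\end{theorem}

\subsection{Upper Bounds}

In this subsection, all coordinates refer to $\cB$.
The following lemma extends \cite[Lemma~1]{CLW}.
It bounds an agent's contribution by a sum of two terms, one for each coordinate.

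\begin{lemma}\label{lem:point}
Let $r>0$, $\rho=\rho_{\cB}(r)$, and $f=(a,b)$ with $a,b\ge0$.
Put $\chi(s)=r$ for $s\le0$ and $\chi(s)=-1$ for $s>0$.
There are $a'\in[0,a]$ and $b'\in[0,b]$ such that every $z=(z_1,z_2)$ satisfies
\begin{align}
 \rho\|f-z\|-\|z\|\ge a'\chi(z_1)+b'\chi(z_2).
 \label{eq:point}
\end{align}
\end{lemma}

\begin{proof}
Define a norm $\nu$ by $\nu(y)=|y_1|+|y_2|$ if $r\le1$, and by $\nu(y)=\|y\|$ if $r>1$.
Set
\begin{align*}
 \delta=\frac{a+b-\nu(f)}2,\qquad a'=a-\delta,\qquad b'=b-\delta.
\end{align*}
Since $\max\{a,b\}\le\|f\|\le\nu(f)\le a+b$, we have $0\le\delta\le\min\{a,b\}$.
Also $a'+b'=\nu(f)$, and $(r-1)\delta\ge0$ because $\delta=0$ when $r\le1$.
Write $y=f-z$, and let $h$ be the left-hand side of \eqref{eq:point}.

If $z_1,z_2>0$, then $\rho\ge1$ and the triangle inequality give $h\ge-\|f\|\ge-a'-b'$.

Suppose $z_1>0$ and $z_2\le0$, so that $0\le-z_2\le y_2$.
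The function $\tau\mapsto\|(y_1,\tau)\|+r(y_2-\tau)$ is convex on $[0,y_2]$.
Its endpoint values are $|y_1|+ry_2$ and $\|y\|$, and both are at most $\rho\|y\|$.
Evaluating it at $\tau=-z_2$ gives
\begin{align*}
 \rho\|y\|\ge\|(a,0)-z\|+rb\ge\|z\|-a+rb.
\end{align*}
Thus $h\ge rb-a=rb'-a'+(r-1)\delta\ge rb'-a'$.
The case $z_1\le0<z_2$ is the same with the coordinates exchanged.

Finally, suppose $z_1,z_2\le0$.
The function $w\mapsto\|w\|+r\nu(y-w)$ is convex on the rectangle $[0,y_1]\times[0,y_2]$, which contains $-z$.
Its values at the vertices are
\begin{align*}
 r\nu(y),\qquad y_1+ry_2,\qquad ry_1+y_2,\qquad\|y\|.
\end{align*}
The last three are at most $\rho\|y\|$ by \eqref{eq:rho} and $\rho\ge1$.
So is the first, since it is at most $y_1+ry_2$ when $r\le1$ and equals $r\|y\|$ when $r>1$.
Evaluating at $w=-z$ gives $h\ge r\nu(f)=ra'+rb'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
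Let $f$ be an optimal facility, taking $f=\widehat f$ in the case of consistency.
Move the origin to the output, and change the signs of the basis vectors so that $f=(a,b)$ with $a,b\ge0$.
This preserves \eqref{eq:auerbach}, the function $\rho_{\cB}$, and the bound on the weight on either side of the origin.

Consider a coordinate $j$ with $f_j>0$.
The fraction of agents with $x_{ij}>0$ is always at most $\mu=\frac{1+c}2$.
If $\widehat f=f$, the prediction also lies on the positive side, and we may take $\mu=\frac{1-c}2$.
In either case put $r=\frac{\mu}{1-\mu}$, so that
\begin{align*}
 \sum_{i=1}^n\chi(x_{ij})\ge n\bigl((1-\mu)r-\mu\bigr)=0.
\end{align*}
A coordinate with $f_j=0$ has coefficient zero in \eqref{eq:point}.
Summing \eqref{eq:point} over $z=x_1,\dots,x_n$ therefore gives $\SC(\mathbf x,0)\le\rho_{\cB}(r)\SC(\mathbf x,f)$.
The last assertion follows from Proposition~\ref{prop:sp} and $\rho_{\cB}(r)\le1+r$.
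\end{proof}

\subsection{The Diagonal Basis}

In $\ell_p(\R^2)$, let $\cS$ be the standard basis and let
\begin{align*}
 \cD=\bigl(2^{-1/p}(1,1),\ 2^{-1/p}(1,-1)\bigr).
\end{align*}
The point with coordinates $(s,t)$ has norm $\|(s,t)\|_p$ in the first basis and $2^{-1/p}\|(s+t,s-t)\|_p$ in the second.
Both expressions are unchanged by sign changes and by exchanging $s$ and $t$.
We call a basis with this property \emph{symmetric}.
Averaging over a sign change shows that a symmetric basis of unit vectors satisfies \eqref{eq:auerbach}.

\begin{corollary}\label{cor:upper}
Let $\cB=\cS$ if $p\le2$ and $\cB=\cD$ if $p>2$.
For every $c\in[0,1)$, the mechanism $\CMP_c^{\cB}$ is $\Phi_p\bigl(\frac{1-c}{1+c}\bigr)$-consistent and $\Phi_p\bigl(\frac{1+c}{1-c}\bigr)$-robust in $\ell_p(\R^2)$.
For $p>2$, these values are strictly smaller than $A_p(c)$ and $B_p(c)$, respectively.
\end{corollary}

\begin{proof}
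For a symmetric basis, $\rho_{\cB}(r)$ is the dual norm of the functional $su+tv\mapsto s+rt$.
The point with standard coordinates $(y_1,y_2)$ has diagonal coordinates $s=2^{-1/q}(y_1+y_2)$ and $t=2^{-1/q}(y_1-y_2)$.
Hence
\begin{align*}
 \rho_{\cS}(r)=\|(1,r)\|_q,\qquad\rho_{\cD}(r)=2^{-1/q}\|(1+r,1-r)\|_q.
\end{align*}
The first expression is strictly decreasing in $q$.
The second is a power mean and so is nondecreasing in $q$.
Both equal $\sqrt{1+r^2}$ at $q=2$.
It follows that
\begin{align}
 \Phi_p(r)=\min\{\rho_{\cS}(r),\rho_{\cD}(r)\},
 \label{eq:min}
\end{align}
and that $\rho_{\cD}(r)<\rho_{\cS}(r)$ when $p>2$.
Theorem~\ref{thm:upper} completes the proof.
\end{proof}

We record three consequences of \eqref{eq:phi}.
The function $\Phi_p$ is continuous, and $\Phi_p(r)=r\Phi_p(1/r)$ for $r>0$.
For $1<p<+\infty$, it increases strictly on $[0,\infty)$ from $\Phi_p(0)=1$, because $\Phi_p^q$ is an even, strictly convex function of $r$.

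\section{Tight Bounds for All Deterministic Mechanisms}

We now show that no deterministic strategyproof mechanism improves on Corollary~\ref{cor:upper}.

\begin{theorem}\label{thm:main}
Let $p\in[1,+\infty]$ and $1\le\alpha\le\beta<+\infty$.
There is an $\alpha$-consistent and $\beta$-robust deterministic strategyproof mechanism in $\ell_p(\R^2)$ if and only if
\begin{align}
 \alpha\ge\Phi_p(\alpha/\beta).
 \label{eq:frontier}
\end{align}
When \eqref{eq:frontier} holds, the mechanism of Corollary~\ref{cor:upper} with $c=\frac{\beta-\alpha}{\beta+\alpha}$ achieves both guarantees.
\end{theorem}

For $1<p<+\infty$, dividing \eqref{eq:frontier} by $\alpha$ and taking $q$-th powers gives the inequalities in the abstract.

Until the proof of the theorem, fix $1<p<+\infty$ and write $\|\cdot\|=\|\cdot\|_p$.
This norm is smooth and strictly convex.
For $a\ne0$, let $J_a$ be its derivative at $a$, and put $J_0=0$.
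Thus, for $a\ne0$, $J_a$ is the unique linear functional of dual norm one with $J_a(a)=\|a\|$.
It depends continuously on $a\ne0$, and $J_{ta}=\operatorname{sgn}(t)J_a$.
Every functional of dual norm one equals $J_v$ for some unit vector $v$.
We use two elementary facts:
\begin{align}
 \|a-tb\|\ge\|a\|\text{ for all }t\in[0,1]&\quad\Longrightarrow\quad J_a(b)\le0,\label{eq:N1}\\
 J_a(b)\le0\text{ and }b\ne0&\quad\Longrightarrow\quad\|a-b\|>\|a\|.\label{eq:N2}
\end{align}
Both are trivial for $a=0$.
Otherwise, the first follows by differentiation.
For the second, $\|a-tb\|\ge J_a(a-tb)\ge\|a\|$ for $t\ge0$, and equality at $t=1$ would contradict strict convexity at $t=\frac12$.

Unit vectors $u,v$ form an \emph{orthogonal pair} if $J_u(v)=J_v(u)=0$.
In that case they are a basis with coordinate functionals $J_u$ and $J_v$, and hence an Auerbach basis.

\subsection{Two-Agent Rules}

A \emph{two-agent rule} is a strategyproof map $G:\R^2\times\R^2\to\R^2$ with $G(y,y)=y$ for all $y$.
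Following the option-set method of Barber\`a and Peleg \cite{BP}, define
\begin{align*}
 O_1(y)=\{G(x,y):x\in\R^2\},\qquad O_2(x)=\{G(x,y):y\in\R^2\}.
\end{align*}
Every statement below also holds with the agents exchanged, and we use both versions.

Strategyproofness says that $G(x,y)$ is a point of $O_1(y)$ nearest to $x$.
Consequently $O_1(y)$ is closed, and $z\in O_1(y)$ if and only if $G(z,y)=z$.
Unanimity gives $y\in O_1(y)$.
By strict convexity, a point $z\ne x$ of a set that is nearest to $x$ is the unique point of that set nearest to any $x'\in(x,z]$.
Applying this to each agent in turn gives
\begin{align}
 G(x,y)=z\quad\Longrightarrow\quad G(x',y')=z\quad\text{for all }x'\in[x,z],\ y'\in[y,z].
 \label{eq:toward}
\end{align}

\begin{lemma}\label{lem:basic}
Every two-agent rule has the following properties.
\begin{enumerate}
 \item[(a)] If $z=G(x,y)$, then $J_{x-z}(y-z)\le0$.
 \item[(b)] If $w\in O_1(y)$, then $[y,w]\subseteq O_1(y)$.
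 \item[(c)] We have $z\in O_1(y)$ if and only if $J_{y-z}(w-z)\le0$ for all $w\in O_2(z)$.
 \item[(d)] If $z\in O_1(y)$ and $y_k\to y$, then $G(z,y_k)\to z$.
 \item[(e)] If $w\in O_1(z)$ and $w'\in O_2(z)$, then $J_{w-z}(w'-z)\ge0$.
 \item[(f)] If $z\in O_2(x)$ and $w\in O_1(z)$, then $J_{x-z}(w-z)\le0$ and $J_{w-z}(x-z)\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $y'\in[y,z]$ we have $G(x,y')=z$ and $y'\in O_1(y')$.
Hence $\|x-y'\|\ge\|x-z\|$, and \eqref{eq:N1} applies.

(b) For $t\in[0,1]$, put $w_t=w+t(y-w)$ and let $\delta(t)$ be the distance from $w_t$ to $O_1(y)$.
The function $\delta$ is continuous and vanishes at $0$ and $1$.
If $\delta(t)>0$ and $z=G(w_t,y)$, then (a) gives
\begin{align*}
 J_{w_t-z}(y-w_t)=J_{w_t-z}(y-z)-\delta(t)<0.
\end{align*}
So $\delta(s)\le\|w_s-z\|<\delta(t)$ for all $s$ slightly larger than $t$.
If some $\delta(t_1)$ were positive, this conclusion would fail at the last $t<t_1$ with $\delta(t)=\delta(t_1)/2$.
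Thus $\delta$ vanishes identically.

(c) If $z\in O_1(y)$, then $z=G(z,y)$ is a point of $O_2(z)$ nearest to $y$.
By (b), this set contains $[z,w]$ for each of its points $w$, so \eqref{eq:N1} gives the inequality.
Conversely, the inequality and \eqref{eq:N2} make $z$ the unique point of $O_2(z)$ nearest to $y$, so $G(z,y)=z$.

(d) The point $G(z,y_k)$ is nearest to $y_k$ in the fixed closed set $O_2(z)$.
These points are bounded, and each of their accumulation points is a point of $O_2(z)$ nearest to $y$.
By the proof of (c), the only such point is $z$.

(e) For $t\in(0,1]$, the point $z_t=z+t(w-z)$ belongs to $O_1(z)$ by (b).
Since $G(z_t,w')\in O_2(z_t)$ and $J_{z-z_t}=-J_{w-z}$, part (c) gives
\begin{align*}
 J_{w-z}\bigl(G(z_t,w')-z_t\bigr)\ge0.
\end{align*}
As $t\downarrow0$, we have $G(z_t,w')\to w'$ by (d), and the claim follows.

(f) The first inequality is (c).
For the second, assume $w\ne z$ and put $x_t=z+t(x-z)$ for $t\in(0,1]$.
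Then $z\in O_2(x_t)$ by \eqref{eq:toward}.
The point $w_t=G(w,x_t)$ lies in $O_1(x_t)$ and tends to $w$ as $t\downarrow0$, by (d).
Applying (e) at $x_t$ and dividing by $t$ gives $J_{w_t-x_t}(z-x)\ge0$.
Now let $t\downarrow0$.
\end{proof}

The next lemma uses the dimension.
For the Euclidean norm, it is a consequence of the continuity theorem of Peters, van der Stel, and Storcken \cite{PSSrange}.
We rely on the classical theorem on Chebyshev sets \cite{Busemann,FM}: \emph{in a finite-dimensional normed space that is smooth and strictly convex, a set that contains exactly one nearest point to every point of the space is convex.}

\begin{lemma}\label{lem:convex}
All option sets of a two-agent rule are convex.
\end{lemma}

\begin{proof}
We begin with a planar observation.
If $e\ne0$ and the vectors $g,g'$ lie in the same closed half-plane bounded by $\R e$, then
\begin{align}
 J_g(e)>0\text{ and }J_{g'}(e)>0
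 \quad\Longrightarrow\quad
 J_g(g')>0\text{ or }J_{g'}(g)>0.
 \label{eq:planar}
\end{align}
Indeed, neither vector is a nonpositive multiple of $e$.
The one that makes the smaller angle with $e$, say $g'$, is therefore a nonzero nonnegative combination of $e$ and $g$.
The functional $J_g$ is positive on both of these vectors.

Suppose now that two distinct points $a,b\in O_1(y)$ are both nearest to some $x$.
Label them so that $\|y-b\|\le\|y-a\|$, and put $e=b-a$.
By \eqref{eq:N2},
\begin{align}
 J_{x-a}(e)>0,\qquad J_{x-b}(-e)>0,\qquad J_{y-a}(e)>0.
 \label{eq:signs}
\end{align}
For $x'$ strictly between $x$ and $b$, we have $G(x',y)=b$ and $J_{x'-b}=J_{x-b}$.
Lemma~\ref{lem:basic}(a) then gives $J_{x-b}(y-b)\le0$, and in the same way $J_{x-a}(y-a)\le0$.
Moreover, $b\in O_2(x')$, which by Lemma~\ref{lem:basic}(c) is equivalent to $b\in O_2(x)$.

We claim that the line through $a$ and $b$ separates $x$ from $y$.
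Put $o=\frac{a+b}2$.
Since $\|x-a\|=\|x-b\|$,
\begin{align*}
 J_{x-a}(x-o)=\tfrac12\bigl(\|x-a\|+J_{x-a}(x-b)\bigr)\ge0,
 \qquad
 J_{x-a}(y-o)=J_{x-a}(y-a)-\tfrac12J_{x-a}(e)<0.
\end{align*}
Likewise $J_{x-b}(x-o)\ge0>J_{x-b}(y-o)$.
By \eqref{eq:signs}, some combination $L$ of $J_{x-a}$ and $J_{x-b}$ with positive coefficients vanishes at $e$.
It satisfies $L(x-o)\ge0>L(y-o)$.
Hence the line through $a$ and $b$ bounds two opposite closed half-planes $H_x\ni x$ and $H_y\ni y$.

Consider $m=G(a,b)$, which belongs to $O_1(b)\cap O_2(a)$.
The sets $H_x\setminus\{b\}$ and $H_y\setminus\{a\}$ cover the plane, so there are two cases.

If $m\in H_x\setminus\{b\}$, then Lemma~\ref{lem:basic}(a) gives
\begin{align*}
 J_{m-b}(-e)=J_{m-b}(a-m)+\|m-b\|>0.
\end{align*}
By \eqref{eq:signs} and \eqref{eq:planar}, applied with $-e$, one of $J_{x-b}(m-b)$ and $J_{m-b}(x-b)$ is positive.
This contradicts Lemma~\ref{lem:basic}(f), because $b\in O_2(x)$ and $m\in O_1(b)$.

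If $m\in H_y\setminus\{a\}$, then in the same way $J_{m-a}(e)>0$, and one of $J_{y-a}(m-a)$ and $J_{m-a}(y-a)$ is positive.
This again contradicts Lemma~\ref{lem:basic}(f), because $a\in O_1(y)$ and $m\in O_2(a)$.

Nearest points in $O_1(y)$ are therefore unique, and the set is convex.
\end{proof}

By Lemma~\ref{lem:convex}, \eqref{eq:N1}, and \eqref{eq:N2}, a point $z\in O_1(y)$ equals $G(x,y)$ exactly when
\begin{align}
 J_{x-z}(w-z)\le0\qquad\text{for all }w\in O_1(y).
 \label{eq:normal}
\end{align}
This condition depends only on the direction of $x-z$.
We may thus strengthen \eqref{eq:toward} to
\begin{align}
 G(x,y)=z\quad\Longrightarrow\quad G\bigl(z+s(x-z),\,z+t(y-z)\bigr)=z\quad\text{for all }s,t\ge0.
 \label{eq:ray}
\end{align}
This is an analogue of the uncompromising property of Border and Jordan \cite{BJ}.

We call $G$ \emph{dictatorial} if it always returns the first report or always returns the second.
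The following proposition contains everything that the lower bound needs about two-agent rules.

\begin{proposition}\label{prop:structure}
For every two-agent rule $G$, there is an orthogonal pair $(u,v)$ such that
\begin{align}
 J_v\bigl(G(y+\tau u,y)-y\bigr)\le0\qquad\text{for all }y\in\R^2,\ \tau\ge0.
 \label{eq:block}
\end{align}
If $G$ is not dictatorial, the pair can be chosen together with a point $w$ so that also
\begin{align}
 \lim_{\eps\downarrow0}\frac{G\bigl(w+\eps(u-tv),\,w\bigr)-w}{\eps}=u\qquad\text{for every }t\ge0.
 \label{eq:corner}
\end{align}
\end{proposition}

\begin{proof}
A dictatorial rule satisfies \eqref{eq:block} with the standard basis.
Assume that $G$ is not dictatorial.

\emph{Step 1: there is a point $w$ with $O_1(w)\ne\{w\}$ and $O_2(w)\ne\{w\}$.}
Suppose not, and choose $x,y$ with $z=G(x,y)\ne x$.
For $x'\in[x,z)$ we have $z\in O_2(x')$ by \eqref{eq:toward}, and so $O_1(x')=\{x'\}$.
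Letting $x'\to z$ in Lemma~\ref{lem:basic}(d) shows that $O_1(z)=\{z\}$.
By Lemma~\ref{lem:basic}(c), $z$ then belongs to $O_2(w)$ for every $w$.
Exchanging the agents gives a point $z'$ that belongs to $O_1(w)$ for every $w$.
Any $w\notin\{z,z'\}$ now contradicts our supposition.

\emph{Step 2: choice of $u$ and $v$, and proof of \eqref{eq:corner}.}
Fix $w$ as in Step~1.
The convex sets $C_\eps=(O_1(w)-w)/\eps$ contain the origin and increase as $\eps\downarrow0$.
The closure $K$ of their union is a nonzero convex cone.
It lies in a half-plane, by Lemma~\ref{lem:basic}(e) applied to a point of $O_2(w)\setminus\{w\}$.
Choose a unit vector $u$ on the boundary of $K$.
A supporting line of $K$ at $u$ passes through the origin, so there is a unit vector $v$ with
\begin{align*}
 J_v(u)=0,\qquad J_v\ge0\text{ on }K.
\end{align*}
For $t\ge0$, \eqref{eq:N2} shows that $u$ is the unique point of $K$ nearest to $u-tv$.
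The quotient in \eqref{eq:corner} is the point of $C_\eps$ nearest to $u-tv$, and its distance from $u-tv$ tends to the distance from $u-tv$ to $K$.
The quotient is therefore bounded and has $u$ as its only accumulation point.
This proves \eqref{eq:corner}.

\emph{Step 3: $J_u(v)=0$.}
Put $x_\eps=w+\eps(u-v)$ and $z_\eps=G(x_\eps,w)$.
By \eqref{eq:corner},
\begin{align}
 \frac{w-z_\eps}{\eps}\to-u,\qquad\frac{x_\eps-z_\eps}{\eps}\to-v.
 \label{eq:limits}
\end{align}
Lemma~\ref{lem:basic}(a) gives $J_{w-z_\eps}(x_\eps-z_\eps)\le0$, and hence $J_u(v)\le0$.
On the other hand, $J_v\ge0$ on $O_1(w)-w$, so $w\in O_2(w-v)$ by Lemma~\ref{lem:basic}(c).
Lemma~\ref{lem:basic}(f) then gives $J_g(v)\ge0$ for all $g\in O_1(w)-w$.
By scaling and continuity, this also holds for $g=u$.
Thus $(u,v)$ is an orthogonal pair.

\emph{Step 4: for all $s,t\ge0$,}
\begin{align}
 w-tv\in O_1(w-su-tv).
 \label{eq:quadrant}
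\end{align}
Put $x_\eps'=z_\eps+\frac t\eps(x_\eps-z_\eps)$.
Then $x_\eps'\to w-tv$ by \eqref{eq:limits}, and $G(x_\eps',w)=z_\eps$ by \eqref{eq:ray}.
Let $w'\in O_2(w-tv)$.
Condition \eqref{eq:normal} for the second agent gives
\begin{align*}
 J_{w-z_\eps}\bigl(G(x_\eps',w')-z_\eps\bigr)\le0.
\end{align*}
By Lemma~\ref{lem:basic}(d), $G(x_\eps',w')\to w'$, so in the limit $J_u(w'-w)\ge0$.
Since $J_u(v)=0$, we obtain $J_{-su}\bigl(w'-(w-tv)\bigr)\le0$ for all $w'\in O_2(w-tv)$.
Lemma~\ref{lem:basic}(c) now gives \eqref{eq:quadrant}.

\emph{Step 5: proof of \eqref{eq:block}.}
Let $x=y+\tau u$, write $z=G(x,y)=y+\sigma u+hv$, and suppose that $h>0$.
Since $J_u(v)=0$ and $y\in O_1(y)$, \eqref{eq:N2} and strategyproofness give
\begin{align*}
 |\tau-\sigma|=\|x-z+hv\|<\|x-z\|\le\|x-y\|=\tau.
\end{align*}
It follows that $\sigma>0$ and, again by \eqref{eq:N2}, that $J_{x-z}(v)<0$.

Move the second agent to $y_\lambda=z-\lambda(\sigma u+hv)$ with $\lambda\ge0$.
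By \eqref{eq:ray}, $G(x,y_\lambda)=z$.
For large $\lambda$, both coordinates of $y_\lambda-w$ in the basis $(u,v)$ are negative.
Then \eqref{eq:quadrant} shows that $O_1(y_\lambda)$ contains the point
\begin{align*}
 w_\lambda=w+\bigl(J_v(z-w)-\lambda h\bigr)v.
\end{align*}
But $J_{x-z}(w_\lambda-z)$ is an affine function of $\lambda$ with slope $-hJ_{x-z}(v)>0$.
It is positive for large $\lambda$, contradicting \eqref{eq:normal}.
Hence $h\le0$, which is \eqref{eq:block}.
\end{proof}

\subsection{Tightness}

So far we have used only that the norm is smooth and strictly convex.
We next identify the orthogonal pairs of $\ell_p(\R^2)$.

\begin{lemma}\label{lem:pairs}
Every orthogonal pair $\cB=(u,v)$ is a symmetric basis.
For every $r>0$, there is $t\ge0$ with
\begin{align}
 \frac{t+r}{\|tu+v\|}=\rho_{\cB}(r)\ge\Phi_p(r).
 \label{eq:t}
\end{align}
\end{lemma}

\begin{proof}
For $p=2$, the pair is orthonormal, so it is symmetric and $\rho_{\cB}=\Phi_2$.
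Let $p\ne2$.
In standard coordinates, the two orthogonality relations imply
\begin{align*}
 |u_1|^{p-1}|v_1|=|u_2|^{p-1}|v_2|,\qquad|v_1|^{p-1}|u_1|=|v_2|^{p-1}|u_2|.
\end{align*}
If one of the four coordinates vanishes, these equations show that $\cB$ is $\cS$ up to signs and order.
Otherwise, $\theta=|u_2/u_1|$ satisfies $|v_1/v_2|=\theta^{p-1}$ and $\theta=\theta^{(p-1)^2}$.
Hence $\theta=1$, and by linear independence $\cB$ is $\cD$ up to signs and order.
So $\cB$ is symmetric, and \eqref{eq:min} gives $\rho_{\cB}\ge\Phi_p$.

By symmetry and compactness, $\rho_{\cB}(r)$ is the maximum of $(t+rs)/\|tu+sv\|$ over nonzero pairs with $s,t\ge0$.
Since $\rho_{\cB}(r)\ge\Phi_p(r)>1$, a maximizer has $s>0$, and we rescale it so that $s=1$.
\end{proof}

We obtain two-agent rules by a standard reduction.
In a strategyproof mechanism, a block of agents located at the same point $x$ cannot gain by jointly reporting another point.
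Indeed, if their reports are changed one at a time, no step brings the output closer to $x$.
A block can therefore be treated as a single agent.

The next lemma shows that a block that can overrule the other agents causes a large loss.
It uses the three-location instance of \cite{ABGOT,CLW}, oriented according to Proposition~\ref{prop:structure}.

\begin{lemma}\label{lem:split}
Fix a strategyproof mechanism, a prediction, a point $f$, and a partition of the agents into nonempty sets $S$ and $T$ with $|S|$ even.
Suppose that, for every $y$, the output is $y$ when $S$ reports $y$ and $T$ reports $f$.
Then there is a profile on which $f$ is optimal and the approximation ratio is at least $\Phi_p(|T|/|S|)$.
\end{lemma}

\begin{proof}
Keep $T$ at $f$ and divide $S$ into two blocks of equal size.
By the hypothesis, the output as a function of their two reports is a two-agent rule.
Let $\cB=(u,v)$ be an orthogonal pair satisfying \eqref{eq:block} for this rule.
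Put $r=|T|/|S|$ and $\rho=\rho_{\cB}(r)$, and choose $t$ as in \eqref{eq:t}.
Place the first block at $f-v+tu$ and the second at $f-v-tu$.

Write $N(s,h)=\|su+hv\|$.
The social cost of the facility $f+su-hv$, divided by $|S|$, is
\begin{align*}
 \psi(s,h)=\tfrac12N(s-t,1-h)+\tfrac12N(s+t,1-h)+rN(s,h).
\end{align*}
Apply \eqref{eq:rho} to the first two terms, and \eqref{eq:auerbach} with $\rho\ge1$ to the third.
This gives
\begin{align*}
 \rho\,\psi(s,h)\ge\tfrac12\bigl(|s-t|+|s+t|\bigr)+r|1-h|+r|h|\ge t+r=\rho\,\psi(0,0),
\end{align*}
so $f$ is optimal.
By \eqref{eq:block}, the output of the mechanism has $h\ge1$.
At that point, \eqref{eq:auerbach} gives
\begin{align*}
 \psi(s,h)\ge\tfrac12\bigl(|s-t|+|s+t|\bigr)+rh\ge t+r=\rho\,\psi(0,0).
\end{align*}
The ratio is therefore at least $\rho\ge\Phi_p(r)$.
\end{proof}

\begin{proposition}\label{prop:dichotomy}
Let $k$ and $m$ be positive even integers.
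If a deterministic strategyproof mechanism is $\alpha$-consistent and $\beta$-robust on profiles of $k+m$ agents, then
\begin{align*}
 \alpha\ge\Phi_p(k/m)\qquad\text{or}\qquad\beta\ge\Phi_p(m/k).
\end{align*}
\end{proposition}

\begin{proof}
Fix a prediction $\widehat f$.
Let $G(x,y)$ be the output when the first $k$ agents report $x$ and the other $m$ agents report $y$.
Robustness implies unanimity, so $G$ is a two-agent rule.

If $G$ always returns $y$, apply Lemma~\ref{lem:split} with $S$ the last $m$ agents and $f=\widehat f$.
The prediction is correct on the resulting profile, so $\alpha\ge\Phi_p(k/m)$.
If $G$ always returns $x$, the same lemma with $S$ the first $k$ agents gives $\beta\ge\Phi_p(m/k)$.

Otherwise $G$ is not dictatorial.
Take $w,u,v$ from Proposition~\ref{prop:structure}, and take $t$ from \eqref{eq:t} with $r=m/k$.
Place the first $k$ agents at $w+\eps(u-tv)$ and the others at $w$.
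By \eqref{eq:corner}, the output is $w+\eps u+o(\eps)$, so its social cost is $\eps(kt+m)+o(\eps)$.
The facility $w$ costs $\eps k\|u-tv\|$, which equals $\eps k\|tu+v\|$ because the basis is symmetric.
Letting $\eps\downarrow0$ gives
\[
 \beta\ge\frac{t+r}{\|tu+v\|}\ge\Phi_p(m/k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Phi_p(r)=r\Phi_p(1/r)$, condition \eqref{eq:frontier} is equivalent to $\beta\ge\Phi_p(\beta/\alpha)$.
The stated choice of $c$ gives $\frac{1-c}{1+c}=\frac\alpha\beta$, so sufficiency follows from Proposition~\ref{prop:sp} and Corollary~\ref{cor:upper}.

For $p\in\{1,+\infty\}$ we have $\Phi_p(\alpha/\beta)=1$, so \eqref{eq:frontier} always holds.
Let $1<p<+\infty$ and suppose that \eqref{eq:frontier} fails.
Then $\alpha<\Phi_p(r)$ and $\beta<\Phi_p(1/r)$ at $r=\alpha/\beta$.
By continuity, both inequalities hold at some positive rational $r$, which we write as $k/m$ with $k$ and $m$ even.
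Proposition~\ref{prop:dichotomy} shows that no deterministic strategyproof mechanism has both guarantees.
\end{proof}

Taking $k=m$ in Proposition~\ref{prop:dichotomy} and $c=0$ in Corollary~\ref{cor:upper} also settles the problem without predictions.

\begin{corollary}
For every $p\in[1,+\infty]$ and every $n$ divisible by four, the best approximation ratio of a deterministic strategyproof mechanism for $n$ agents in $\ell_p(\R^2)$ is $\Phi_p(1)=2^{\min\{1/p,\,1-1/p\}}$.
\end{corollary}

For $1<p<+\infty$, Theorem~\ref{thm:main} and the strict monotonicity of $\Phi_p$ show that both guarantees in Corollary~\ref{cor:upper} are exact.
For $2<p<+\infty$, we have $\Phi_p(r)=1+\frac{r^2}{2(p-1)}+O(r^4)$ as $r\to0$.
The best consistency compatible with robustness $\beta\to\infty$ is therefore $1+\frac{1+o(1)}{2(p-1)}\beta^{-2}$, whereas \eqref{eq:old} gives $1+\frac{1+o(1)}{q}\beta^{-q}$ for CMP.

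\section{Conclusion}

We determined all pairs of consistency and robustness that deterministic strategyproof mechanisms can achieve in the plane with $\ell_p$ distances.
The guarantees of Chan, Lin, and Wang \cite{CLW} are optimal for $p\le2$.
For every $p>2$, medians along the diagonals improve both guarantees and are themselves optimal.

Our results concern the plane and leave the dimension-independent bounds of \cite{CLW} unchanged.
Using the diagonal basis on disjoint pairs of coordinates does not lower those bounds.
Indeed, the vectors $2^{-1/p}(e_{2j-1}+e_{2j})$ span an isometric copy of $\ell_p(\R^{\lfloor d/2\rfloor})$ on which that mechanism acts as ordinary CMP.
A natural next step is to find the optimal trade-off in each dimension $d\ge3$.
Our approach would need substitutes for the planar arguments in Lemma~\ref{lem:convex} and Proposition~\ref{prop:structure}, as well as instances with more than three blocks.

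\paragraph{AI Use Statement.}
The results, proofs, and text of this paper were produced by an AI system.

\end{document}
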